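# Distortion risk measures and the approximation of ellipsoids by permutohulls

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we ask how closely the uncertainty set of a distortion risk measure can approximate a Euclidean ball of fixed dimension d ≥ 2, when it is generated by N scenarios whose positions and probabilities we may choose. We show that the optimal relative error has order N⁻⁴ for every concave distortion that is smooth, nonlinear and affine near the level 1/2, and that no distortion does better. The exponent is the same in all dimensions, although the constants may not be. For d ≥ 3, neither smoothness nor the condition at 1/2 can be dropped. Finally, for the same distortions and equally likely scenarios, we obtain error O(N^(−γ)) for every γ < 2.

## 1. Introduction

A coherent risk measure acts on linear functions of a random vector as the support function of a convex uncertainty set (Bertsimas and Brown, 2009; Natarajan et al., 2009). For a distortion risk measure and finitely many scenarios this set is a polytope, called a permutohull. Lagos et al. (2015) studied dilations of permutohulls, which they named epsilon scalings, and proposed using them to reduce estimation errors. Their reasoning starts from an elliptical distribution, whose distortion uncertainty sets are homothetic ellipsoids. To approximate any one of them, we may therefore rescale whichever permutohull has the best shape. Guided by a count of potential extreme points, they chose the permutohull of the Conditional Value-at-Risk (CVaR) at level 1/2.

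This suggests a question: *how round can a permutohull of N scenarios be, and which risk measures give the roundest ones?*

The best earlier answer we know comes from convex geometry. For centrally symmetric scenarios, the uncertainty set of CVaR at level 1/2 is a zonotope. The optimal error for approximating the d-dimensional ball by a zonotope with N segments has order $N^{-(d+2)/(2d-2)}$. The lower bound is due to Bourgain et al. (1989), and the upper bound to Matoušek (1996) and Siegel (2023). This exponent is 2 in the plane and 5/4 in dimension three, and it decreases to 1/2. For random scenarios, related results give errors of order $N^{-1/2}$ (Molchanov and Turin, 2021; Fresen, 2021).

We prove that, when the probabilities are also free, the optimal exponent is 4 in every dimension d ≥ 2. It is attained by every smooth nonlinear concave distortion that is affine near 1/2. An example is a smooth average of CVaR over an arbitrarily short interval of tail levels. The resulting permutohulls are, up to a constant factor, as accurate as any polytope with the same number of vertices.

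Our scenarios lie on a fixed number of lines. Combining a few directions with a fine grid along each is a standard device in ridge approximation (Petrushev, 1998). Dimension-independent rates close to $N^{-2}$ are known for mean-square approximation of very smooth functions by sums of hinges with coefficients of arbitrary sign (Siegel and Xu, 2022). Representing norms through order statistics is also classical (Gordon et al., 2002). To pass from exponent 2 to exponent 4, we give the grids mutually non-resonant spacings and arrange that their mean squared rounding error only changes the radius of the ball. An epsilon scaling then removes that change.

Section 2 fixes notation and gives the general lower bound. Section 3 proves the main theorem, and Section 4 shows why its hypotheses are needed. Section 5 treats equally likely scenarios, and Section 6 lists what remains open.

## 2. Notation and Background on Distortions and Permutohulls

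### 2.1. Notation

We write $x'u$ for the inner product, $B$ for the Euclidean unit ball of $\mathbb R^d$, and $[m]=\{1,\dots,m\}$. Risks and random scenario vectors carry a tilde. We always assume $d\ge2$. Unless stated otherwise, $C$, $c$ and the constants in $O(\cdot)$ depend only on the dimension and the distortion. The norm $\|A\|_{C^r}$ is the largest supremum norm of a derivative of $A$ of order at most $r$.

Let $\tilde z$ be the first coordinate of a uniform random unit vector. Unit vectors $\theta^1,\dots,\theta^m$ form a *spherical $t$-design* if every polynomial of degree at most $t$ has the same average on them as on the sphere. In that case
$$\frac1m\sum_{j=1}^m Q(x'\theta^j)=\mathbb E\,Q(\tilde z)\qquad\text{whenever }\|x\|=1\text{ and }\deg Q\le t.\tag{1}$$
For every $t\ge1$ there is such a design with $m\le Ct^{d-1}$ (Bondarenko et al., 2013).

### 2.2. Distortion Risk Measures

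A *distortion* is a concave Lipschitz function $h:[0,1]\to\mathbb R$ with $h(0)=0$ and $h(1)=1$. It defines
$$\rho_h(\tilde g)=\int_0^\infty h(\mathbb P(\tilde g>t))\,dt+\int_{-\infty}^0\big(h(\mathbb P(\tilde g>t))-1\big)\,dt .$$
Suppose $\tilde u$ takes the values $u^1,\dots,u^N$ with probabilities $p_1,\dots,p_N$. If the scenarios are numbered so that $x'u^1\ge\dots\ge x'u^N$, then
$$\rho_h(x'\tilde u)=\sum_{i=1}^N\big(h(p_1+\dots+p_i)-h(p_1+\dots+p_{i-1})\big)\,x'u^i.\tag{2}$$
Since $h\circ\mathbb P$ is submodular, this is a convex function of $x$ (Lovász, 1983). It is the support function of a polytope $\mathcal U_h(\tilde u)$, the *permutohull*.

For $p_i=1/N$ we recover the sets
$$\Pi_q=\operatorname{conv}\Big\{\sum_i q_{\sigma(i)}u^i:\sigma\in S_N\Big\},\qquad q_i=h(i/N)-h((i-1)/N).$$
We do not require $h$ to be monotone, so the signed weights of Lagos et al. (2015) are included. Their epsilon scaling replaces $h(p)$ by $\varepsilon h(p)+(1-\varepsilon)p$, which dilates the permutohull about $\mathbb E\tilde u$. The measure $\mathrm{CVaR}_\delta$ corresponds to $h(p)=\min\{p/\delta,1\}$.

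**Definition 2.1.** A distortion is *regular* if it is $C^\infty$ on $[0,1]$, is not linear, and is affine on a neighborhood of $1/2$.

**Example 2.1.** Let $\omega$ be a smooth probability density with compact support in $(0,1/2)$. The coherent risk measure $\int\mathrm{CVaR}_\delta\,\omega(\delta)\,d\delta$ has $h''(p)=-\omega(p)/p$, so its distortion is regular.

If $\tilde g$ and $-\tilde g$ have the same distribution, then
$$\rho_h(\tilde g)=\int_0^\infty H(\mathbb P(\tilde g>t))\,dt,\qquad H(p):=h(p)+h(1-p)-1.\tag{3}$$
For regular $h$, the function $H$ is smooth and nonnegative, and $H(0)=0$. Moreover, there is $b\in(0,1/2)$ such that $H$ equals the constant $H(1/2)>0$ on $[b,1-b]$. We fix such a $b$.

### 2.3. Approximation Error

**Definition 2.2.** For a compact convex set $\mathcal U$, let $\eta(\mathcal U)$ be the infimum of all $\eta\ge0$ such that
$$z+rB\subseteq\mathcal U\subseteq z+(1+\eta)rB$$
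for some $z\in\mathbb R^d$ and $r>0$. Let $\eta_h(N)$ be the infimum of $\eta(\mathcal U_h(\tilde u))$ over all $\tilde u$ with at most $N$ values.

Epsilon scalings with $\varepsilon>0$ do not change these quantities. Counting vertices in a planar projection gives a first bound.

**Proposition 2.3.** *Every distortion satisfies $\eta_h(N)\ge\pi^2/(2N^4)$.*

*Proof.* Restrict $x$ to a plane. The order of the numbers $x'u^i$ changes only on at most $\binom N2$ lines. By (2), the projection of the permutohull on this plane has fewer than $N^2$ vertices. Suppose it lies between concentric discs of radii $r$ and $(1+\eta)r$. Each edge then subtends an angle of at most $2\arccos(1/(1+\eta))$ at the center. Hence $1+\eta\ge1/\cos(\pi/N^2)\ge1+\pi^2/(2N^4)$. ∎

## 3. Optimal Permutohulls for Regular Distortions

We now show that this planar bound has the correct order in every dimension. We need two lemmas. The first is a small-divisor estimate: periodic functions with random frequencies are nearly uncorrelated, simultaneously for all phases.

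**Lemma 3.1.** *Let $J\in\{1,2,3\}$. Let $\psi_1,\dots,\psi_J$ be 1-periodic functions of bounded variation on a period, at least one of which has mean zero. Let $\nu_1,\dots,\nu_J$ be independent, with $\nu_i$ uniform on $[M_i,2M_i]$ and $M_i\ge M\ge1$. There is a random variable $Y=Y(\nu)\ge0$ such that*
$$\Big|\int A(\tau)\prod_{i=1}^J\psi_i(\nu_i\tau+c_i)\,d\tau\Big|\le Y M^{J-4}\|A\|_{C^5}$$
*for all real $c_i$ and all smooth $A$ supported in an interval of length 2. It satisfies $\mathbb E\,Y^{1/4}\le C$, where $C$ depends only on the $\psi_i$.*

*Proof.* Write $\langle\xi\rangle=\max\{1,|\xi|\}$. The Fourier coefficients of $\psi_i$ are $O(\langle a\rangle^{-1})$, and the Fourier transform of $A$ is $O(\|A\|_{C^5}\langle\xi\rangle^{-5})$. Replace each $\psi_i$ by its Fejér means, which converge boundedly almost everywhere. In the limit, the integral is bounded by $C\|A\|_{C^5}S$, where
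$$S=\sum_{a\in\mathbb Z^J\setminus\{0\}}X_a,\qquad X_a=\langle a'\nu\rangle^{-5}\prod_i\langle a_i\rangle^{-1}.$$
The term $a=0$ is absent because one of the means vanishes. We take $Y=CM^{4-J}S$.

If $J=1$, then $S\le CM^{-5}$ and we are done. Otherwise, integrating first over a frequency $\nu_i$ with $|a_i|=\|a\|_\infty$ gives
$$\mathbb E\,\langle a'\nu\rangle^{-5\gamma}\le\frac1{M\|a\|_\infty}\int_{\mathbb R}\langle\xi\rangle^{-5/4}d\xi\le\frac{C}{M\|a\|_\infty}\qquad(\gamma\ge1/4).$$
For $J=3$ it follows that $\mathbb ES\le CM^{-1}\sum_{t\ge1}t^{-2}(1+\log t)^2\le C/M$, which suffices.

For $J=2$ and $\gamma\in\{1/4,3/4\}$ it follows that
$$\sum_{\|a\|_\infty=t}\mathbb E\,X_a^\gamma\le Ct^{-2\gamma}/M.$$
Split $S=S_1+S_2$ according to whether $\|a\|_\infty\le M$ or $\|a\|_\infty>M$. Subadditivity of $y\mapsto y^\gamma$ gives $\mathbb ES_1^{1/4}\le CM^{-1/2}$ and $\mathbb ES_2^{3/4}\le CM^{-3/2}$. By Jensen's inequality, $\mathbb ES^{1/4}\le CM^{-1/2}$. ∎

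The second lemma lets the grids become coarser away from the origin while prescribing their mean squared rounding error exactly.

**Lemma 3.2.** *Let $n>0$. For $l\in\mathbb Z$ let*
$$\nu_{l,1}\in[ne^{-l},2ne^{-l}],\qquad\nu_{l,2}\in[100ne^{-l},200ne^{-l}].\tag{4}$$
*There are smooth functions $\chi_{l,\kappa}\ge0$, for $\kappa\in\{1,2\}$, supported in $[l-1,l+1]$, such that for all real $\lambda$*
$$\sum_{l,\kappa}\chi_{l,\kappa}(\lambda)=1,\qquad\sum_{l,\kappa}\frac{\chi_{l,\kappa}(\lambda)^2}{\nu_{l,\kappa}^2}=\frac{e^{2\lambda}}{100n^2}.\tag{5}$$
*Their derivatives are bounded by constants that depend only on the order of differentiation.*

*Proof.* Fix a smooth $\chi\ge0$ supported in $[-1,1]$ with $\sum_l\chi(\lambda-l)=1$, and put
$$V_\kappa(\lambda)=n^2e^{-2\lambda}\sum_l\chi(\lambda-l)^2\nu_{l,\kappa}^{-2}.$$
At most two terms are nonzero. Hence $V_1\ge e^{-2}/8>1/100$ and $V_2\le e^2/10^4<1/1000$. Both functions and their derivatives are bounded independently of $n$ and the frequencies.

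The convex quadratic $\phi\mapsto\phi^2V_1+(1-\phi)^2V_2$ therefore takes the value $1/100$ at a unique point $\phi(\lambda)\in(0,1)$. By convexity, its slope there is at least $9/1000$. Implicit differentiation shows that $\phi$ is smooth with uniformly bounded derivatives. Take $\chi_{l,1}(\lambda)=\phi(\lambda)\chi(\lambda-l)$ and $\chi_{l,2}(\lambda)=(1-\phi(\lambda))\chi(\lambda-l)$. ∎

**Theorem 3.3.** *Let $d\ge2$ and let $h$ be regular. For all sufficiently large $N$,*
$$\frac{\pi^2}{2N^4}\le\eta_h(N)\le\frac{C}{N^4}.$$
*The upper bound is attained by distributions that are symmetric about the origin, with both balls centered there.*

*Proof.* The lower bound is Proposition 2.3. For each large integer $n$ we construct a symmetric $\tilde u$ with $O(n)$ values such that
$$\rho_h(x'\tilde u)=c_0+c_1n^{-2}+O(n^{-4})\qquad\text{uniformly over }\|x\|=1.\tag{6}$$
Here $c_0>0$ and $c_1$ do not depend on $x$ or $n$. Taking $n$ to be a small fixed multiple of $N$, rounded down, then proves the theorem.

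*Step 1: an exactly round model on finitely many lines.* For a positive integer $a$, let
$$P(y)=\big(1-(1-y/2)^a\big)^3,\qquad G(\tau)=\tfrac12\,\mathbb E\,P(\tilde z^2e^{-2\tau})\quad(\tau\ge0).$$
The polynomial $P$ is increasing on $[0,1]$, is divisible by $y^3$, and satisfies $P(1)<1$. It tends to 1 pointwise on $(0,1]$ as $a\to\infty$, so we can fix $a$ with $G(2)>b$. Put
$$f(\lambda)=2e^{-2\lambda}P'(e^{-2\lambda})\qquad(\lambda\ge0).$$
Then $f\ge0$ and $\int_\lambda^\infty f=P(e^{-2\lambda})$. The function $f$ and each of its derivatives are $O(e^{-6\lambda})$.

Fix a spherical design $\theta^1,\dots,\theta^m$ of degree $4\deg P$. For a unit vector $x$ let $s_j=-\log|x'\theta^j|\ge0$. Indices with $x'\theta^j=0$ contribute nothing to the sums below and are omitted from them. By (1),
$$\frac1{2m}\sum_j\int_{\tau+s_j}^\infty f=\frac1{2m}\sum_jP\big((x'\theta^j)^2e^{-2\tau}\big)=G(\tau)\qquad(\tau\ge0).\tag{7}$$

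*Step 2: the scenarios.* For each index $k=(j,l,\kappa)\in[m]\times\mathbb Z\times\{1,2\}$, draw $\nu_k$ uniformly from the corresponding interval in (4), independently for different $k$. We call $l$ the *scale* of $k$ and write $s_k=s_j$. Apply Lemma 3.2 separately for each $j$ to obtain functions $\chi_k$.

For $l\ge1$ put $g_k=\chi_kf$. This function is smooth, nonnegative and supported in $[l-1,l+1]$. It and each of its derivatives are $O(e^{-6l})$, uniformly in the frequencies. For fixed $j$, the functions $g_k$ sum to $f$ on $[1,\infty)$.

Let $\mathcal K$ be the set of indices with $1\le l\le\log n$. These have $\nu_k\ge1$. For $k\in\mathcal K$ and $i\in\mathbb Z$, assign
$$\text{probability }\ \frac{g_k(i/\nu_k)}{2m\nu_k}\quad\text{to each of the two points }\ \pm e^{i/\nu_k}\theta^j.$$
This uses $O(\sum_{k\in\mathcal K}\nu_k)=O(n)$ points.

Let $\beta_1(y)=y-\lfloor y\rfloor-1/2$, and let $\beta_{r+1}$ be the periodic primitive of $-\beta_r$ with mean zero. Repeated integration by parts gives the Euler–Maclaurin formula
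$$\frac1\nu\sum_{i/\nu>\lambda}g(i/\nu)=\int_\lambda^\infty g+\sum_{r=1}^4\frac{g^{(r-1)}(\lambda)\beta_r(\nu\lambda)}{\nu^r}+\frac1{\nu^4}\int_\lambda^\infty g^{(4)}(y)\beta_4(\nu y)\,dy\tag{8}$$
for smooth compactly supported $g$. Taking $\lambda<0$ shows that the total probability assigned is at most $P(1)+O(n^{-4})$. This is less than 1 for large $n$. We put the remaining probability at the origin, which defines $\tilde u$.

*Step 3: expansion of the risk.* Let $G_x(\tau)=\mathbb P(x'\tilde u>e^\tau)$. For $\tau\ge1$, equations (7) and (8) give
$$G_x(\tau)=G(\tau)+D_x(\tau)+O(n^{-4}e^{-2\tau}),\tag{9}$$
where
$$D_x(\tau)=\frac1{2m}\sum_{k\in\mathcal K}\sum_{r=1}^3\nu_k^{-r}\,g_k^{(r-1)}(\tau+s_k)\,\beta_r\big(\nu_k(\tau+s_k)\big).$$
To check the remainder, note that only scales $l\ge\tau-1$ contribute. An index in $\mathcal K$ contributes $O(\nu_k^{-4}e^{-6l})$, and an omitted index with $l>\log n$ contributes $O(e^{-6l})$. Both quantities are $O(n^{-4}e^{-2l})$. In the same way, $D_x(\tau)=O(n^{-1}e^{-5\tau})$.

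For large $n$ we have $G_x(2)>b$, so $H(G_x(\tau))=H(1/2)$ for all $\tau\le2$. For $i\in[3]$ and $\tau\ge1$ define
$$W_i(\tau)=e^\tau H^{(i)}(G(\tau))/i!.$$
This function vanishes on $[1,2]$, so extending it by zero makes it smooth on $\mathbb R$. It and each of its derivatives are $O(e^\tau)$. Substituting $t=e^\tau$ in (3), and using (9) and Taylor's theorem, we obtain
$$\rho_h(x'\tilde u)=c_0+\sum_{i=1}^3\int W_i(\tau)D_x(\tau)^i\,d\tau+O(n^{-4}).\tag{10}$$
Here $c_0=e^2H(1/2)+\int_2^\infty e^\tau H(G(\tau))\,d\tau$ is positive, and it is finite because $G(\tau)=O(e^{-6\tau})$. All estimates so far hold for every choice of frequencies.

*Step 4: the oscillating terms.* Multiply out the powers in (10). Each term is specified by at most three pairs $(k_v,r_v)$ and has the form
$$\Big(\prod_v\nu_{k_v}^{-r_v}\Big)\int A(\tau)\prod_v\beta_{r_v}\big(\nu_{k_v}(\tau+s_{k_v})\big)\,d\tau.\tag{11}$$
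The function $A$ is a constant multiple of $W_i(\tau)\prod_vg_{k_v}^{(r_v-1)}(\tau+s_{k_v})$.

Let $l$ be the largest scale in the term, and put $M=ne^{-l}\ge1$ and $R=\sum_vr_v$. The support of $A$ lies in an interval of length 2 inside $(-\infty,l+1]$. Hence $\|A\|_{C^5}\le Ce^{l}e^{-6l}=Ce^{-5l}$. If $R\ge4$, the absolute value of (11) is therefore at most $CM^{-4}e^{-5l}=Cn^{-4}e^{-l}$.

If $R\le3$, multiply together the periodic factors that have the same index $k$. This leaves $J\le R$ periodic functions of bounded variation, with independent frequencies.

- If $J\ge2$, some index occurs only once. Its factor is one of the $\beta_r$ and has mean zero.
- If $J=1$, the factor is one of $\beta_1$, $\beta_2$, $\beta_3$, $\beta_1^3$, $\beta_1\beta_2=-(\beta_2^2)'/2$ and $\beta_1^2$. Only the last has nonzero mean. We write $\beta_1^2=(\beta_1^2-\frac1{12})+\frac1{12}$ and keep the constant part for Step 5.

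Lemma 3.1 now bounds each term, apart from these constant parts, by
$$CM^{-R}\,YM^{J-4}e^{-5l}\le Cn^{-4}e^{-l}Y.$$
The lemma holds simultaneously for all amplitudes and phases. Thus $Y$ does not depend on $x$, and it does not matter that $A$ depends on the frequencies. Set $Y=1$ when $R\ge4$. There are $O(l^2)$ terms with largest scale $l$, so
$$\mathbb E\Big(\sum_{\text{terms}}e^{-l}Y\Big)^{1/4}\le C\sum_{l\ge1}l^2e^{-l/4}\le C.$$
We fix frequencies for which $\sum e^{-l}Y\le C$. The terms treated in this step then add up to $O(n^{-4})$, uniformly in $x$.

*Step 5: the remaining term.* The constant parts add up to
$$\frac1{48m^2}\int W_2(\tau)\sum_{k\in\mathcal K}\frac{g_k(\tau+s_k)^2}{\nu_k^2}\,d\tau.$$
Including the scales $l>\log n$ changes this by $O(n^{-2}\sum_{l>\log n}e^{-9l})=O(n^{-4})$. We have $e^{2\lambda}f(\lambda)^2=Q(e^{-2\lambda})$ for the polynomial $Q(y)=4yP'(y)^2$. By the second identity in (5), the completed expression equals
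$$\frac1{4800\,m^2n^2}\int W_2(\tau)\sum_jQ\big((x'\theta^j)^2e^{-2\tau}\big)\,d\tau.$$
Since $2\deg Q\le4\deg P$, equation (1) shows that this is $c_1n^{-2}$ with $c_1$ independent of $x$. This proves (6). ∎

An affine change of variables gives the corresponding statement for elliptical returns.

**Corollary 3.4.** *Let $h$ be regular and let $\tilde r=\mu+L\tilde w$, where $L$ is a $d\times d$ matrix and $\tilde w$ is integrable and rotation invariant. For all large $N$ there is a random vector $\tilde v$, with mean $\mu$ and at most $N$ values, such that*
$$0\le\rho_h(x'\tilde v)-\rho_h(x'\tilde r)\le CN^{-4}\big(\rho_h(x'\tilde r)-x'\mu\big)\qquad\text{for all }x\in\mathbb R^d.$$

*Proof.* We have $\rho_h(x'\tilde r)=x'\mu+\alpha\|L'x\|$, where $\alpha=\rho_h(\tilde w_1)\ge0$. Scale the vector of Theorem 3.3 so that $B\subseteq\mathcal U_h(\tilde u)\subseteq(1+CN^{-4})B$, and take $\tilde v=\mu+\alpha L\tilde u$. ∎

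**Remark 3.1.** By (2), a permutohull has at most as many vertices as an arrangement of $\binom N2$ hyperplanes through the origin has chambers. This number is $O(N^{2d-2})$. On the other hand, any polytope with error $\eta$ needs at least $c\eta^{-(d-1)/2}$ vertices, because caps of radius $O(\sqrt\eta)$ around their directions must cover the sphere. The permutohulls of Theorem 3.3 therefore have $\Theta(N^{2d-2})$ vertices. Their error has the optimal order among *all* polytopes with that many vertices.

## 4. Distortions That Are Not Regular

In this section we show that the rate $N^{-4}$ can fail when either smoothness or the condition at $1/2$ is removed. For $\delta\in(0,1)$ let
$$K_\delta=\Big\{\sum_i\lambda_iu^i:\ 0\le\lambda_i\le p_i,\ \sum_i\lambda_i=\delta\Big\}.$$
The support function of this set is $\delta\,\mathrm{CVaR}_\delta(x'\tilde u)$. The following lemma is proved in the appendix.

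**Lemma 4.1.** *If $d\ge3$, some nonzero $x$ exposes a face of $K_\delta$ with diameter at least $\operatorname{diam}(K_\delta)/(12N)$.*

**Proposition 4.2.** *Let $d\ge3$.*

1. *If $h$ is not differentiable at some point of $(0,1)$, then $\eta_h(N)\ge cN^{-2}$.*
2. *If $h$ is piecewise linear with $k\ge1$ corners, then $\eta_h(N)\ge1/(432k^2N^2)$.*
3. *For the smooth distortion $h(p)=2p-p^2$ we have $\eta_h(N)\ge cN^{-(d+2)/(d-1)}\ge cN^{-5/2}$.*

*Proof.* Suppose $\mathcal U=\mathcal U_h(\tilde u)$ lies between concentric balls of radii $r$ and $(1+\eta)r$, with $\eta\le1$. Its supporting hyperplanes are at distance at least $r$ from the center. Thus every proper face has diameter at most $2r\sqrt{2\eta+\eta^2}\le\sqrt{3\eta}\operatorname{diam}\mathcal U$. Faces add under Minkowski addition. So, whenever $\alpha K_\delta$ is a summand of $\mathcal U$, Lemma 4.1 gives
$$\operatorname{diam}(\alpha K_\delta)\le12N\sqrt{3\eta}\,\operatorname{diam}\mathcal U.\tag{12}$$

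For part 1, suppose the slope of $h$ drops by $\alpha>0$ at $\delta$. Then $h(p)-\alpha\min\{p,\delta\}$ is concave, so $\alpha K_\delta$ is a summand of $\mathcal U$. As $h$ is Lipschitz, $h(p)-p\le C(\min\{p,\delta\}-\delta p)$. Hence $\mathcal U-\mathbb E\tilde u\subseteq C(K_\delta-\delta\,\mathbb E\tilde u)$, and (12) gives the claim.

For part 2, $\mathcal U$ is a translate of a sum of $k$ sets of the form $\alpha K_\delta$. One of them has diameter at least $\operatorname{diam}(\mathcal U)/k$, and we apply (12) to it.

For part 3, we have
$$\rho_h(x'\tilde u)=x'\mathbb E\tilde u+\sum_{i<j}p_ip_j|x'(u^i-u^j)|.$$
Thus $\mathcal U$ is a sum of at most $N^2$ segments. Every sum $Z$ of $n$ segments satisfies $\eta(Z)\ge c\,n^{-(d+2)/(2d-2)}$ (Bourgain et al., 1989). ∎

In particular, for $d\ge3$, a finite mixture of epsilon scalings of CVaR needs at least a constant multiple of $N$ different levels to reach the optimal rate.

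## 5. Results for Uniform Distributions

Theorem 3.3 uses unequal probabilities. For the classical sets $\Pi_q$ we obtain a smaller exponent. It is still independent of the dimension, and it exceeds the zonotope exponent for every $d\ge3$.

**Theorem 5.1.** *Let $h$ be regular and let $\gamma<2$. For all large $N$ there is a list of at most $N$ equally likely scenarios whose permutohull satisfies $\eta(\Pi_q)\le CN^{-\gamma}$. Here $C$ may also depend on $\gamma$.*

*Proof.* Let $T$ be the survival function of a distribution with a smooth density supported in $[1,2]$. Let $r_1,\dots,r_n$ be its quantiles at the levels $(i-1/2)/n$. Fix an integer $a\ge1$, on which constants may now depend. Take a spherical design $\theta^1,\dots,\theta^m$ of degree $\lceil n^{2/a}\rceil$, with $m=O(n^{2(d-1)/a})$. The scenarios are the $2mn$ points $\pm r_i\theta^j$.

By Jackson's theorem, polynomials of degree $t$ approximate any $\psi\in C^a[-1,1]$ uniformly within $O(t^{-a}\|\psi\|_{C^a})$. Together with (1), this gives for every unit vector $x$
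$$\frac1m\sum_j\psi(x'\theta^j)=\mathbb E\,\psi(\tilde z)+O\big(n^{-2}\|\psi\|_{C^a}\big).\tag{13}$$

For $t>0$ let $F_x(t)=\mathbb P(x'\tilde u>t)$ and $F(t)=\frac12\mathbb E\,T(t/|\tilde z|)$. The function $F$ is smooth and nonincreasing, and it tends to $1/2$ as $t\to0$. Fix $t_0\in(0,1)$ with $F(t_0)>b$.

For $t\in[t_0,2]$, the functions $y\mapsto T(t/|y|)$ vanish on $|y|\le t_0/2$ and have uniformly bounded $C^a$ norms. The empirical survival function of the $r_i$ is within $1/n$ of $T$. Therefore (13) gives $F_x(t)=F(t)+O(1/n)$ on $[t_0,2]$. For large $n$, both functions lie in $[b,1/2]$ when $t\le t_0$, and both vanish when $t\ge2$. By (3) and Taylor's theorem,
$$\rho_h(x'\tilde u)=\int_0^2\big(H(F)-H'(F)F\big)\,dt+\int_0^2H'(F)F_x\,dt+O(n^{-2}).$$

The first integral does not depend on $x$. The second equals
$$\frac1{2mn}\sum_{i,j}\Phi(r_i\,x'\theta^j),\qquad\Phi(y)=\int_0^{|y|}H'(F(t))\,dt.$$
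The function $\Phi$ vanishes near zero and is therefore smooth. Applying (13) for each $i$ shows that this sum is independent of $x$ up to $O(n^{-2})$.

Since $\rho_h(x'\tilde u)\ge t_0H(1/2)$, we conclude that $\eta(\Pi_q)=O(n^{-2})$, using $O(n^{1+2(d-1)/a})$ scenarios. Taking $a$ large completes the proof. ∎

## 6. Conclusions

In every fixed dimension $d\ge2$, the roundest permutohulls of $N$ weighted scenarios have error of order $N^{-4}$, and every regular distortion attains this order. The largest possible order of growth of the number of extreme points can thus be converted fully into accuracy. For $d\ge3$, no epsilon scaling of a single CVaR achieves this, while a smooth average over nearby tail levels does.

Our upper bounds concern designed scenarios and ellipsoidal targets. They say nothing about independent samples, and we have not controlled how their constants grow with the dimension. We do not know the optimal exponent for regular distortions with equally likely scenarios, which lies between 2 and 4. We also do not know whether, for $d\ge3$, every smooth distortion with $h''(1/2)<0$ misses the rate $N^{-4}$.

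## Appendix A. Proof of Lemma 4.1

*Proof.* We average over levels, in the spirit of the bound of Alon and Győri (1986) on small semispaces.

Since $K_{1-\delta}=\mathbb E\tilde u-K_\delta$, we may assume $\delta\le1/2$. Let $D$ be the largest diameter of a face of $K_\delta$ exposed by a nonzero vector. It suffices to prove $\operatorname{diam}(\pi K_\delta)\le12ND$ for every orthogonal projection $\pi$ onto a plane.

We may assume that the points $v^i=\pi u^i$ are distinct and that no two segments joining them are parallel. Indeed, $K_\delta$ depends continuously on the scenarios, and limits of points exposed by convergent unit vectors lie in the face exposed by the limit vector. So the general case follows by perturbation.

Put $\sigma=\delta/2$ and $w_i=\min\{p_i,\sigma\}$. Let $m_{ij}$ be the total probability of the points strictly to the left of the directed line from $v^i$ to $v^j$. Call the ordered pair $(i,j)$ *shallow* if $m_{ij}<\sigma$.

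We first show that every shallow pair satisfies
$$w\,\|u^i-u^j\|\le D,\qquad w:=\min\{w_i,w_j\}.\tag{A.1}$$
The unit vectors orthogonal to $u^i-u^j$ form a connected set, because $d\ge3$. On this set consider the two closed conditions
$$\mathbb P(x'\tilde u>x'u^i)\le\delta-w,\qquad\mathbb P(x'\tilde u\ge x'u^i)\ge\delta+w.$$
Every $x$ satisfies at least one of them, since the two probabilities differ by at least $2w$. The first holds somewhere because the pair is shallow. The second holds at $x$ or at $-x$, because the corresponding probabilities sum to at least $1+2w$. By connectedness, both hold at some $x$.

To maximize $x'\sum_k\lambda_ku^k$, we fill the scenarios above the level $x'u^i$ and distribute the remaining mass freely among those on that level. The two conditions allow us to choose $\lambda_i\ge w$ and $\lambda_j\le p_j-w$. Moving mass $w$ from $i$ to $j$ gives another maximizer, which proves (A.1).

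Next fix $i$, and let $W$ be the sum of $w_j$ over all $j$ for which $(i,j)$ is shallow. Of any two such points, one lies to the left of the directed line from $v^i$ to the other. Summing over these indices,
$$W^2=\sum_jw_j^2+2\sum_{j<k}w_jw_k\le\sigma W+2\sum_jw_jm_{ij}\le3\sigma W.$$
Hence $W\le3\sigma$. The same argument applies to shallow pairs $(j,i)$. With (A.1), we obtain
$$\sum_{(i,j)\text{ shallow}}w_iw_j\|u^i-u^j\|\le D\sum_{(i,j)\text{ shallow}}(w_i+w_j)\le6\sigma ND.\tag{A.2}$$

Finally, let $0<s<\sigma$. Each edge of $\pi K_s$ corresponds to an ordered pair $(i,j)$, with its outer normal pointing to the left of the directed line. Its length is $\|v^i-v^j\|$ times the length of
$$\{\lambda\in[0,p_i]:s-m_{ij}-\lambda\in[0,p_j]\}.$$
The integral of this last length over $s\in(0,\sigma)$ is at most $w_iw_j$, and it is zero unless the pair is shallow. Since $K_s\supseteq(s/\delta)K_\delta$, inequality (A.2) gives
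$$\frac\sigma2\operatorname{diam}(\pi K_\delta)=\int_0^\sigma\frac{2s}\delta\operatorname{diam}(\pi K_\delta)\,ds\le\int_0^\sigma\operatorname{perimeter}(\pi K_s)\,ds\le6\sigma ND.\qquad∎$$
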